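\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,natbib,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sharp Limits of Mean-Preserving Smoothing\\ for Bivariate Tail Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete estimate of the spectral measure of bivariate extremes keeps its moment constraint if every atom is replaced by a density with the same mean. De Carvalho, Oumow, Segers and Warcho\l{} (2013) did this with Beta densities. We determine how accurate the device can be when applied to about $k$ rank-based pseudo-angles. Assume a positive continuous spectral density and a negligible threshold bias, and let the kernel be selected in any way from $\exp\{o(k^{1/5})\}$ nonrandom candidates. Then the $L_1$ error is asymptotically at least $C_1k^{-2/5}$, however smooth the density, with $C_1$ given by a variational formula. If the smoothed measure is to keep the limit law of the Euclidean likelihood estimator, the error must be of larger order than $k^{-3/8}$; this follows from a trade-off with an explicit constant. Under smoothness and tail conditions both constants are optimal, and both barriers disappear if one smooths with a higher-order kernel first and imposes the constraint afterwards. The Beta kernel can fall far short of the bound. In the logistic model with parameter $0.8$, under the same bias condition, no concentration parameter gives a rate better than $k^{-1/4}$, whereas $k^{-2/5}$ is attainable.
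\end{abstract}

\section{Introduction}

The dependence between the extremes of two variables is summarized by the spectral measure, a probability distribution on $[0,1]$ with mean $1/2$. The rank-based empirical spectral measure of \citet{EHP} violates this constraint. \citet{ES} restore it by empirical likelihood, and \citet{COSW} obtain the same limit law from explicit Euclidean likelihood weights. All three estimators are discrete, whereas the object that is usually plotted and compared with parametric models is the spectral density.

For this reason \citet[Appendix~B]{COSW} replace each atom by a Beta density whose mean is the location of the atom. The constraint then holds automatically, and they suggest kernels on the simplex as a general way of obtaining smooth versions of their estimator. A related smoother with covariates is developed by \citet{CCW}. The available theory, including the expansion of \citet{LS}, concerns the distribution function, and we know of no convergence rate for the smoothed density.

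In this paper we ask what the best possible mean-preserving kernel can achieve. The kernel may have any shape, may change arbitrarily from one location to the next, and may be designed with knowledge of the true density. It may also be selected with the data, from a list of subexponential length. For a positive continuous density, and under a bias condition of the type used by \citet{ES}, we prove two lower bounds for the $L_1$ error based on about $k$ pseudo-angles. The first is of order $k^{-2/5}$. The second is of order $k^{-3/8}$, and applies when smoothing moves the Pickands dependence function by only $O(k^{-1/2})$. Both hold at each fixed density, and their constants are optimal under smoothness and tail conditions. We also show that the Beta kernel loses a power of $k$ in one of the two models simulated by \citet{COSW}.

The closest earlier results concern independent observations and narrower classes of kernels. For convolution kernels, the optimal shape is due to \citet{Ep} and a universal $L_1$ bound of order $k^{-2/5}$ to \citet{DP}; see also \citet{DG}. Such bounds do not automatically extend to variable kernels, since the square root law of \citet{Ab} cancels the leading bias at interior points. \citet{BK} prove worst-case limitations for the Beta estimator of \citet{Ch}, which is a different estimator and does not preserve the mean. For a fixed second-order kernel, the conflict between estimating a density and its distribution function is classical, as is its resolution by higher-order kernels; see \citet{BR}. What is new here is the optimization over all mean-preserving kernels, with exact constants, for the dependent pseudo-angles produced by ranks.

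Section~\ref{sec:back} fixes the framework and Section~\ref{sec:smooth} defines the smoothers. The bounds and their sharpness are stated in Section~\ref{sec:asym}, the Beta kernel is treated in Section~\ref{sec:beta}, and Section~\ref{sec:disc} comments on the scope of the results. Appendices~\ref{app:lower} and~\ref{app:upper} contain the proofs.

\section{Background}
\label{sec:back}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be a random sample with continuous margins $F_X,F_Y$ and spectral measure $H$, which we identify with its distribution function. Take integers $k=k_n\to\infty$ with $k/n\to0$, put $t=2n/k$, and set
\[
 x_i=t\{1-F_X(X_i)\},\qquad \hat x_i=(2/k)\,\#\{j:X_j\ge X_i\},
\]
with $y_i$ and $\hat y_i$ defined likewise. On $(0,\infty)^2$ we use the coordinates
\[
 w=\frac{y}{x+y},\qquad s=\frac{xy}{x+y},\qquad z=\log\frac yx=\logit w .
\]
Their values at $(x_i,y_i)$ are written $W_i,s_i,Z_i$, and at $(\hat x_i,\hat y_i)$ they are written $\hat W_i,\hat s_i,\hat Z_i$. Thus $\hat W_i$ is the usual pseudo-angle and $t/\hat s_i$ the pseudo-radius. The exceedances are indexed by $\II=\{i:\hat s_i\le1\}$, their number is $N$, and the empirical spectral measure is $\dot H=N^{-1}\sum_{i\in\II}\delta_{\hat W_i}$.

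If $H$ has a density $h$, let $f(z)=w(1-w)h(w)$ be the corresponding density on the logit scale, and let $\lambda(x,y)=2f(z)/(x+y)$. In the coordinates $(s,w)$, the measure $\frac12\lambda\dd x\dd y$ equals $\mathrm{d}s\dd H(w)$. The following condition is in force throughout.
\begin{itemize}
\item[(B)] The measure $H$ has a density $h$, positive and continuous on $(0,1)$, and $f(z)\to0$ as $|z|\to\infty$. The vector $(x_1,y_1)$ has a density $t^{-1}\lambda_t$, and $D(t)=\iint_{s\le2}|\lambda_t-\lambda|$ satisfies $D(t)\to0$ as $t\to\infty$ and $\sqrt k\,D(2n/k)\to0$ as $n\to\infty$.
\end{itemize}
Smoothness is needed only for the upper bounds. For an integer $r\ge2$, we consider:
\begin{itemize}
\item[(S$_r$)] The function $f$ has $r$ continuous derivatives, and $\sum_{j=0}^r|f^{(j)}(z)|\le Ce^{-c|z|}$ for some $c,C>0$.
\end{itemize}
This allows $h$ to be unbounded at $0$ and $1$.

Condition (B) implies the hypotheses of Theorem~3.1 of \citet{ES}, with $p=1$ and with $k/2$ for their $k$. That theorem gives
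\begin{equation}\label{eq:ES}
 N=k+O_p(\sqrt k),\qquad \sqrt k(\dot H-H)\dto\beta\quad\text{in }\ell^\infty([0,1]),
\end{equation}
for a continuous process $\beta$. For a distribution $F$ on $[0,1]$ with mean $m_F$ and variance $v_F>0$, let $\Phi(F)$ have density $1-(m_F-1/2)(w-m_F)/v_F$ with respect to $F$. It has total mass $1$ and mean $1/2$. The Euclidean likelihood estimator is $\hat H=\Phi(\dot H)=\sum_{i\in\II}\hat p_i\delta_{\hat W_i}$. By \eqref{eq:ES},
\begin{equation}\label{eq:weights}
 \max_{i\in\II}|k\hat p_i-1|=O_p(k^{-1/2}),
\end{equation}
so all weights are positive with probability tending to one. Theorem~2 of \citet{COSW} states that $\sqrt k(F_n-H)\dto\beta$ implies $\sqrt k\{\Phi(F_n)-H\}\dto\gamma$, where $\gamma$ is a fixed linear transform of $\beta$. In particular, $\sqrt k(\hat H-H)\dto\gamma$.

\section{Mean-Preserving Smoothers}
\label{sec:smooth}

A \emph{mean-preserving kernel} is a measurable function $K:(0,1)^2\to[0,\infty)$ such that
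\[
 \int_0^1K(w,v)\dd v=1,\qquad\int_0^1vK(w,v)\dd v=w,\qquad w\in(0,1).
\]
It defines the estimator $\tilde h_K(v)=\sum_{i\in\II}\hat p_iK(\hat W_i,v)$, whose distribution function $\tilde H_K$ satisfies the moment constraint. We measure its error in the $L_1$ norm, which does not depend on the choice of angular coordinate and is finite for every spectral density.

Let $A(w)=1-w+2\int_0^wH(v)\dd v$ be the Pickands dependence function, and let $\hat A$ and $\tilde A_K$ be those of $\hat H$ and $\tilde H_K$. When the weights are positive, Jensen's inequality gives $\tilde A_K\ge\hat A$: smoothing always moves the estimate towards independence. Since $\int A=\frac12+\int(1-w)^2\dd H(w)$, the size of the move is
\[
 \tau_K=\int_0^1(\tilde A_K-\hat A)=\sum_{i\in\II}\hat p_iV_K(\hat W_i),\qquad V_K(w)=\int_0^1(v-w)^2K(w,v)\dd v .
\]

The following kernels will be shown to suffice for optimality. Call $\kappa$ \emph{admissible} if it is a symmetric, compactly supported $C^\infty$ density with variance one. Call $\rho$ \emph{admissible} if it is a positive $C^\infty$ function on $(0,1)$ that is constant outside a compact subset. For such a pair, put
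\begin{equation}\label{eq:kernel}
 K_b(w,v)=\frac1{b\sigma(w)}\,\kappa\Big(\frac{v-w}{b\sigma(w)}\Big),\qquad\sigma(w)=w(1-w)\rho(w).
\end{equation}
This is a mean-preserving kernel for all small $b>0$.

For comparison, we define an estimator that smooths first and imposes the constraint afterwards. Fix $r\ge2$, let $b=k^{-1/(2r+1)}$, and let $\kappa_r$ be a compactly supported $C^\infty$ function with integral one whose moments of orders $1,\ldots,r$ vanish. Put
\begin{equation}\label{eq:reverse}
 \check f(z)=\frac1{Nb}\sum_{i\in\II}\kappa_r\Big(\frac{z-\hat Z_i}b\Big),\quad
 F^\uparrow(z)=\min\Big\{1,\sup_{v\le z}\int_{-\infty}^v\check f\Big\},\quad
 H^*=\Phi(F^\uparrow\circ\logit).
\end{equation}

\section{Large-Sample Theory}
\label{sec:asym}

For $q\in[-1,1]$, let $I(q)$ be twice the standard normal density evaluated at the standard normal quantile of order $(1+q)/2$. The function $I$ is concave, with $I(0)=\sqrt{2/\pi}$ and $I(\pm1)=0$. Define
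\[
 C_1(h)=\sup_q\int_0^1\Big\{\frac{225}{512}\,q''\,I(q)^4\,h^3\Big\}^{1/5},\qquad
 C_2(h)=\Big\{\frac{36}{125\pi^2}\Big(\int_0^1h^{3/5}\Big)^5\Big\}^{1/4}.
\]
The supremum is over all convex functions $q:(0,1)\to[-1,1]$, and $q''$ is the second derivative, which exists almost everywhere. The first constant is easy to locate within a factor of two:
\begin{equation}\label{eq:compare}
 \frac12\Big(\int_{\mathbb R}f^{3/4}\Big)^{4/5}\le C_1(h)\le\Big(\int_{\mathbb R}f^{3/4}\Big)^{4/5}.
\end{equation}

Below, $\KK_n$ is a nonrandom finite set of mean-preserving kernels, which may depend on the unknown distribution. The bounds hold simultaneously over $\KK_n$, and hence for every rule that selects a kernel $\hat K$ from it.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \textup{(B)} and $\log|\KK_n|=o(k^{1/5})$. For every $c<C_1(h)$,
\[
 \Pr\Big[\min_{K\in\KK_n}\|\tilde h_K-h\|_1>c\,k^{-2/5}\Big]\to1 .
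\]
\end{theorem}

The result extends at once to any family that $\KK_n$ approximates to within $1/k$ in the distance $\sup_w\|K(w,\cdot)-K'(w,\cdot)\|_1$. The reason why no square root law can help is that a mean-preserving kernel increases the integral of every convex function. On a bounded interval this increase must be paid for in $L_1$, and $C_1(h)$ is obtained from the best convex test function.

\begin{theorem}[Trade-off with the Pickands function]\label{thm:trade}
Assume \textup{(B)} and $\log|\KK_n|=o(k^{1/4})$. Let $\theta>0$ and $c<C_2(h)\theta^{-1/4}$. With probability tending to one, every $K\in\KK_n$ with $\sqrt k\,\tau_K\le\theta$ satisfies $\|\tilde h_K-h\|_1>c\,k^{-3/8}$. Consequently, for any random $\hat K\in\KK_n$:
\begin{itemize}
\item[(i)] if $\sqrt k(\tilde H_{\hat K}-H)\dto\gamma$, then $k^{3/8}\|\tilde h_{\hat K}-h\|_1\to\infty$ in probability;
\item[(ii)] if $\|\tilde h_{\hat K}-h\|_1=o_p(k^{-3/8})$, then $\sqrt k\int_0^1(\tilde A_{\hat K}-A)\to+\infty$ in probability.
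\end{itemize}
\end{theorem}

By (ii), a smoother of this kind that attains the rate $k^{-2/5}$ understates tail dependence by far more than the sampling error of $\hat A$. The next theorem shows that neither constant can be increased.

\begin{theorem}[Sharpness]\label{thm:sharp}
Assume \textup{(B)} and \textup{(S$_3$)}.
\begin{itemize}
\item[(i)] Every kernel \eqref{eq:kernel} with $b=k^{-1/5}$ satisfies $\|\tilde h_{K_b}-h\|_1=O_p(k^{-2/5})$.
\item[(ii)] There are sets $\KK_n$ with $|\KK_n|\le k$ and a data-driven choice $\hat K\in\KK_n$, neither depending on the unknown distribution, such that $k^{2/5}\|\tilde h_{\hat K}-h\|_1\to C_1(h)$ in probability.
\item[(iii)] If $\theta>0$ and $c>C_2(h)\theta^{-1/4}$, then some kernel \eqref{eq:kernel} with $b=k^{-1/4}$ satisfies both $\sqrt k\,\tau_{K_b}\le\theta$ and $\|\tilde h_{K_b}-h\|_1\le c\,k^{-3/8}$ with probability tending to one.
\end{itemize}
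\end{theorem}

The two barriers come from preserving the mean of every atom. The moment constraint alone imposes neither of them.

\begin{theorem}[Smoothing before correcting]\label{thm:reverse}
Assume \textup{(B)} and \textup{(S$_r$)} for some $r\ge2$. With probability tending to one, $H^*$ in \eqref{eq:reverse} is a spectral measure with a density $h^*$. Moreover,
\[
 \|h^*-h\|_1=O_p(k^{-r/(2r+1)})\qquad\text{and}\qquad\sqrt k(H^*-H)\dto\gamma .
\]
\end{theorem}

\section{The Beta Kernel in the Logistic Model}
\label{sec:beta}

The smoother of \citet{COSW}, written $\tilde h_\nu$, takes $K(w,\cdot)$ to be the Beta density with parameters $\nu w$ and $\nu(1-w)$. Atoms at distance of order $1/\nu$ from an endpoint send much of their mass extremely close to that endpoint. This is costly when $h$ is unbounded there.

\begin{theorem}[Beta kernel]\label{thm:beta}
Assume \textup{(B)}, and suppose that $H(w)/w^a$ is bounded away from $0$ and $\infty$ on $(0,1]$ for some $a\in(0,1)$. Then there is $c>0$ such that
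\[
 \Pr\Big[\inf_{\nu>0}\|\tilde h_\nu-h\|_1\ge c\,k^{-2a/(4a+1)}\Big]\to1 .
\]
\end{theorem}

The exponent is smaller than $2/5$, and the bound covers cross-validation and every other choice of $\nu$.

Consider samples from the logistic extreme value distribution with parameter $\alpha\in(1/2,1)$, and put $a=1/\alpha-1$. Then $f(z)$ is proportional to $e^{az}(1+e^z)(1+e^{z/\alpha})^{\alpha-2}$. Hence (S$_r$) holds for all $r$, and $H(w)$ is of exact order $w^a$. Differentiating the copula shows that $\lambda_t\to\lambda$ pointwise. For $t\ge4$, both functions have integral $4$ over each of the strips $\{x\le4\}$ and $\{y\le4\}$, which together cover $\{s\le2\}$. Scheff\'e's lemma gives $D(t)\to0$, so (B) holds whenever $k$ grows slowly enough.

Under (B), the error of the Beta kernel in this model is therefore at least of order
\[
 k^{-2(1-\alpha)/(4-3\alpha)} .
\]
For $\alpha=0.8$, the first model simulated by \citet{COSW}, this is $k^{-1/4}$, and the exponent tends to zero as $\alpha\to1$. In contrast, \eqref{eq:kernel} with $\rho\equiv1$ attains $k^{-2/5}$ for each such $\alpha$, and it preserves the constraint just as simply.

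\section{Discussion}
\label{sec:disc}

Some restriction on $\KK_n$ is unavoidable if the selection may use $h$. Indeed, $|\hat A-A|\le2\|\hat H-H\|_\infty\min(w,1-w)$, while $1-A\ge c\min(w,1-w)$ by concavity. Mixing $H$ with a proportion $O_p(k^{-1/2})$ of a symmetric density concentrated sufficiently near $\{0,1\}$ therefore gives a Pickands function above $\hat A$. This is domination in the convex order, so by \citet{St} the mixture is a mean-preserving smoothing of $\hat H$.

Our bounds do not cover kernels that shrink every mean linearly towards $1/2$, an option in \citet{CCW}. These also respect the constraint, but no bound of our type can hold for that whole class, since it contains $K(w,\cdot)=h$. Nor do the bounds contradict the finite-sample gains from smoothing mentioned by \citet{COSW}. We have not proved an upper bound matching Theorem~\ref{thm:beta}, and we have not treated spectral measures with atoms or more than two variables.

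\appendix

\section{Proofs of the Lower Bounds}
\label{app:lower}

An arbitrary kernel can be sensitive to the exact values of the ranks, so a Taylor expansion is not available. Instead we condition on both marginal samples and use the randomness in how they are paired. Let $\Pi=\sum_{i\in\II}\delta_{\hat W_i}$.

\begin{lemma}\label{lem:blocks}
For each $\eta\in(0,1/8]$ there are an integer $m$, a number $\delta>0$, $\sigma$-fields $\FF_n$ and decompositions $\Pi=\Pi_0+\Pi_1+\cdots+\Pi_J$ into point measures with the following properties, where $\E_*=\E[\,\cdot\mid\FF_n]$.
\begin{itemize}
\item[(a)] $J$ and $\Pi_0$ are $\FF_n$-measurable. Given $\FF_n$, the measures $\Pi_1,\ldots,\Pi_J$ are independent, have $m$ points each, and take each of their possible values with probability at least $1/(2\,m!)$.
\item[(b)] For $j\ge1$, the measure $\mu_j=\E_*\Pi_j$ gives mass at most $\eta$ to every interval of length $2\delta$.
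\item[(c)] The event $\Omega_n=\{N\le2k,\ \Pi_0([0,1])\le\eta k\}\in\FF_n$ has probability tending to one.
\item[(d)] The measure $\mu=k^{-1}\E_*\Pi$ satisfies $\sup_w|\mu([0,w])-H(w)|=O_p(k^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $m\ge2/\eta$. The open set $\{s<1\}\subset(0,\infty)^2$ has mass one under $\lambda/2$. Choose in it finitely many disjoint compact rectangles $Q$, of total mass above $1-\eta/2$, on each of which $\max\lambda/\min\lambda<2^{1/m}$. For each $Q$, list the indices $i$ with $(x_i,y_i)\in Q$ in increasing order. Cut the list into blocks of $m$, leaving fewer than $m$ indices over.

Condition on the lists, on all $x_i$, on the $y_i$ outside blocks, and on the unordered set of $y$-values of each block. This fixes the rank of every $x$-value and every $y$-value. The pairings within different blocks are conditionally independent, and a pairing $\pi$ has probability proportional to $\prod_i\lambda_t(x_i,y_{\pi(i)})$. Call a block \emph{regular} if its $m^2$ possible pairs $(x_i,y_j)$ satisfy three requirements:
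\begin{itemize}
\item their values of $\lambda_t$ are positive and within a factor $2^{1/m}$ of each other;
\item each would be an exceedance;
\item their pseudo-angles are more than $2\delta$ apart.
\end{itemize}
Regularity is determined by the conditioning variables. Let $\FF_n$ be generated by these variables and the pairings of the irregular blocks, and let $\Pi_1,\ldots,\Pi_J$ be the contributions of the regular blocks. In a regular block each pairing has probability between $1/(2\,m!)$ and $2/m!$, so each pair has probability at most $2/m$. This proves (a) and (b).

Given only the lists, the blocks in $Q$ are independent and identically distributed. By (B), their law converges in total variation to that of $m$ independent points with density proportional to $\lambda$ on $Q$. Under this limit each pair $(x_i,y_j)$ has a bounded density. Since $\lambda_t\to\lambda$ in measure on $Q$, the first requirement holds with probability tending to one. The $m^2$ true angles are almost surely distinct under the limit, so for small $\delta$ they are more than $3\delta$ apart with probability above $1-\eta/4$. Further, $\hat x_i-x_i$ and $\hat y_i-y_i$ tend to zero in probability, uniformly over the points in the rectangles. By the law of large numbers, the regular blocks contain at least $(1-\eta/2)(1-\eta/4)k-o_p(k)$ points. With \eqref{eq:ES} this gives (c).

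For (d), choose an $\FF_n$-measurable $w$ at which at least half the supremum is attained. On $\Omega_n$, the conditional variance of $k^{-1}\Pi([0,w])$ is at most $Jm^2/k^2\le2m/k$. Now use \eqref{eq:ES}.
\end{proof}

Fix a sequence $b\to0$ with $kb\to\infty$. For a mean-preserving kernel $K$, put
\begin{gather*}
 g_K(v)=\frac1k\int K(w,v)\,\Pi(\mathrm dw),\qquad\bar g_K=\E_*g_K,\qquad\bar\tau_K=\int V_K\dd\mu,\\
 e_K(v)=\sqrt{kb}\;\E_*|g_K(v)-h(v)| .
\end{gather*}
By \eqref{eq:weights}, $\sup_K\|\tilde h_K-g_K\|_1=O_p(k^{-1/2})$. Changing one $\Pi_j$ changes $\|g_K-h\|_1$ by at most $2m/k$. On $\Omega_n$, the bounded differences inequality \citep{Mc} thus shows that $\sqrt{kb}\,\|g_K-h\|_1$ deviates from $\int e_K$ by more than $\epsilon$ with conditional probability at most $2\exp\{-\epsilon^2/(4mb)\}$. Hence
\begin{equation}\label{eq:conc}
 \max_{K\in\KK_n}\Big|\sqrt{kb}\,\|\tilde h_K-h\|_1-\int e_K\Big|=o_p(1)\qquad\text{if }\log|\KK_n|=o(1/b).
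\end{equation}
It remains to bound $\int e_K$ from below. For $\ell>0$, write
\[
 \Theta_\ell(v)=\frac1b\int\Big\{1-\frac{(w-v)^2}{\ell^2b^2}\Big\}_+^2\,\mu(\mathrm dw).
\]

\begin{lemma}\label{lem:local}
Fix $\eta$ and $M<\infty$. There are constants $\varepsilon_n\to0$ such that the following holds on $\Omega_n$. For every $K$ with
\begin{equation}\label{eq:M}
 \int e_K\le M,\qquad\bar\tau_K\le Mb^2,
\end{equation}
there are measurable functions $S,g_0\ge0$ such that, for all $v\in(0,1)$, $q\in[-1,1]$ and $\ell>0$,
\begin{align}
 e_K(v)&\ge q\sqrt{kb}\,\{\bar g_K(v)-h(v)\}+I(q)S(v)-\varepsilon_n,\label{eq:L1}\\
 \int(h-g_0)_+&\le\eta+\varepsilon_n,\label{eq:L2}\\
 g_0(v)&\le S(v)\Big\{\frac{\Theta_\ell(v)}{1-4\eta}\Big\}^{1/2}+\int\min\Big\{1,\frac{(w-v)^2}{\ell^2b^2}\Big\}K(w,v)\,\mu(\mathrm dw).\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
Fix $v$, and let $\xi_j=\int K(w,v)\,\Pi_j(\mathrm dw)$ for $j\ge1$. Call $j$ \emph{local} if at least half of $\E_*\xi_j=\int K(w,v)\,\mu_j(\mathrm dw)$ comes from $|w-v|\le\delta$. For local $j$, the Cauchy--Schwarz inequality and (b) give $(\E_*\xi_j)^2\le4\eta\int K^2\dd\mu_j$. Also $\int K^2\dd\mu_j\le\E_*\xi_j^2$, because $K\ge0$. Thus
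\begin{equation}\label{eq:var}
 \var_*\xi_j\ge(1-4\eta)\E_*\xi_j^2\ge(1-4\eta)\int K(w,v)^2\,\mu_j(\mathrm dw).
\end{equation}
Let $M_j$ be the largest possible value of $\xi_j$, and let $T=(kb)^{1/4}/b$. Call a local $j$ \emph{small} if $M_j\le T$, and \emph{large} otherwise. Define
\[
 S(v)^2=\frac bk\sum_{\rm small}\var_*\xi_j,\qquad g_0(v)=\frac1k\sum_{\rm small}\E_*\xi_j,\qquad g_1(v)=\frac1k\sum_{\rm large}\E_*\xi_j .
\]

By Jensen's inequality, $e_K(v)$ does not increase if each $\xi_j$ that is not small is replaced by its mean. A sum of independent centred variables bounded by $T$ is within $L_1$-Wasserstein distance $3T$ of the centred normal law with the same variance \citep[Ch.~3]{CGS}. Hence $e_K(v)\ge\psi(\sqrt{kb}\,(\bar g_K-h)(v),S(v))-3(kb)^{-1/4}$, where, for a standard normal $\zeta$,
\begin{equation}\label{eq:psi}
 \psi(x,S)=\E|x+S\zeta|=\max_{|q|\le1}\{qx+I(q)S\}.
\end{equation}
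The second equality follows by maximizing $\E[(x+S\zeta)\operatorname{sign}(\zeta+u)]$ over $u\in[-\infty,\infty]$. This proves \eqref{eq:L1}.

Let $\Sigma=\sum_{\rm large}(\xi_j-\E_*\xi_j)$. By \eqref{eq:var} and (a), $\E_*\Sigma^2\ge\sum_{\rm large}M_j^2/(4\,m!)$, while $\E_*\Sigma^4\le3(\sum_{\rm large}M_j^2)^2$. H\"older's inequality gives, for some $c_m>0$,
\[
 \E_*|\Sigma|\ge c_m\Big(\sum_{\rm large}M_j^2\Big)^{1/2}\ge c_m\{Tkg_1(v)\}^{1/2}.
\]
On the other hand, $\E_*|\Sigma|\le k\E_*|g_K(v)-\bar g_K(v)|\le2\sqrt{k/b}\;e_K(v)$. Therefore $\int\sqrt{g_1}\le2Mc_m^{-1}(kb)^{-1/8}$. Since $\min(h,g_1)\le(h-L)_++\sqrt{Lg_1}$ for every $L$, it follows that $\int\min(h,g_1)\to0$ uniformly. The nonnegative function $\bar g_K-g_0-g_1$ is the contribution of $\Pi_0$ and of the nonlocal indices. By Chebyshev's inequality its integral is at most $\eta+2\bar\tau_K/\delta^2$. Finally, $\|\bar g_K-h\|_1\le M/\sqrt{kb}$. Now \eqref{eq:L2} follows from
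\[
 (h-g_0)_+\le|h-\bar g_K|+(\bar g_K-g_0-g_1)+\min(h,g_1).
\]

For \eqref{eq:L3}, write $g_0(v)=\int K(w,v)\,\mu^v(\mathrm dw)$ with $\mu^v=k^{-1}\sum_{\rm small}\mu_j\le\mu$. Insert $1=(1-u^2)_++\min(1,u^2)$ with $u=(w-v)/(\ell b)$. Apply the Cauchy--Schwarz inequality to the first term, noting that $b\int K^2\dd\mu^v\le S(v)^2/(1-4\eta)$ by \eqref{eq:var}.
\end{proof}

The next step is a form of Epanechnikov's inequality, applied in the variable $w$ for fixed $v$.

\begin{lemma}\label{lem:epa}
Suppose also that $b\sqrt k\to\infty$. Let $\phi$ be bounded and convex on $(0,1)$, let $q:(0,1)\to[-1,1]$ be measurable, and let $0<c<\int\{\frac{225}{512}\phi''I(q)^4h^3\}^{1/5}$. If $\eta$ is small enough, then for every $M$, with probability tending to one, all $K$ satisfying \eqref{eq:M} obey
\[
 \int I(q)S+b^{-2}\Big(\int\phi\,\bar g_K-\int\phi\dd\mu\Big)>c .
\]
\end{lemma}

\begin{proof}
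With $\phi'$ the right derivative, let $d(w,v)=\phi(v)-\phi(w)-\phi'(w)(v-w)\ge0$. Because $K$ preserves means, the second term in the claim equals $\int\Delta(v)\dd v$, where
\[
 \Delta(v)=b^{-2}\int d(w,v)K(w,v)\,\mu(\mathrm dw).
\]
For fixed $v$, the function $d(w,v)$ is nondecreasing as $w$ moves away from $v$ in either direction. For almost every $v$, we have $d(w,v)/(w-v)^2\to P(v)=\phi''(v)/2$ as $w\to v$. Where $P$ and $I(q)$ are positive, define $\ell(v)$ and $\omega(v)$ by
\[
 \ell^5=\frac{15I(q)^2}{16hP^2},\qquad\omega=P\ell^2 .
\]
Then $\omega h=\{\frac{225}{512}\phi''I(q)^4h^3\}^{1/5}$ and $\omega(16\ell h/15)^{1/2}=I(q)$. By Egorov's theorem there is a compact $G\subset(0,1)$ with $\int_G\omega h>c$, on which the above convergence is uniform and $P$, $I(q)$ and $h$ are bounded away from $0$ and $\infty$. The set $G$ does not depend on $\eta$.

Uniformly in $v\in G$ and $w\in(0,1)$,
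\[
 \omega(v)\min\Big\{1,\frac{(w-v)^2}{\ell(v)^2b^2}\Big\}\le\{1+o(1)\}\,b^{-2}d(w,v).
\]
By (d) and integration by parts, replacing $\mu$ by $H$ changes $\Theta_\ell(v)$ by $O_p(k^{-1/2}/b)$, uniformly in $\ell$ and $v$. Hence $\Theta_{\ell(v)}(v)=\frac{16}{15}\ell(v)h(v)+o_p(1)$ uniformly on $G$. Multiplying \eqref{eq:L3} by $\omega$ gives
\[
 \omega g_0\le\{1+o_p(1)\}(1-4\eta)^{-1/2}\{I(q)S+\Delta\}\qquad\text{on }G,
\]
with an error term that does not depend on $K$. By \eqref{eq:L2}, $\int_G\omega g_0\ge\int_G\omega h-(\eta+\varepsilon_n)\sup_G\omega$. The claim follows for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $b=k^{-1/5}$, so that $\sqrt{kb}=b^{-2}=k^{2/5}$. Choose a positive $c'\in(c,C_1(h))$ and a convex $q$ for which the integral defining $C_1(h)$ exceeds $c'$. Take $\eta$ as in Lemma~\ref{lem:epa} for $\phi=q$ and $c'$. By \eqref{eq:conc}, it suffices to show that $\int e_K\ge c'-o_p(1)$ uniformly in $K$. We may thus suppose that $\int e_K\le c'$. Mean preservation and (d) give
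\[
 \bar\tau_K=\int v^2\bar g_K(v)\dd v-\int w^2\,\mu(\mathrm dw)\le\|\bar g_K-h\|_1+O_p(k^{-1/2})\le\{c'+o_p(1)\}b^2 .
\]
So, with probability tending to one, all such $K$ satisfy \eqref{eq:M} with $M=c'+1$. As $q$ has bounded variation, $\int q\dd(\mu-H)=O_p(k^{-1/2})=o_p(b^2)$. Integrating \eqref{eq:L1} with $q=q(v)$ and applying Lemma~\ref{lem:epa}, we get
\[
 \int e_K\ge b^{-2}\Big(\int q\,\bar g_K-\int q\dd\mu\Big)+\int I(q)S-o_p(1)\ge c'-o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Take $b=k^{-1/4}$, so that $\sqrt{kb}=k^{3/8}$. Choose $\theta'>\theta$ and $c'>\max(c,0)$ with $c'<C_2(h)\theta'^{-1/4}$. Elementary calculus gives
\[
 \max_{p>0}\Big\{\Big(\frac{225p}{64\pi^2}\Big)^{1/5}\int h^{3/5}-p\theta'\Big\}=C_2(h)\theta'^{-1/4}.
\]
For the maximizing $p$, apply Lemma~\ref{lem:epa} with $q=0$, $\phi(w)=pw^2$, $M=\max(c',\theta')$ and the constant $c'+p\theta'$. Its second term is $pb^{-2}\bar\tau_K$. With \eqref{eq:L1}, we obtain $\int e_K\ge c'-o_p(1)$ uniformly over all $K$ with $\bar\tau_K\le\theta'b^2$.

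Given $\FF_n$, the variable $k^{-1}\int V_K\dd\Pi$ has mean $\bar\tau_K$ and is a sum of independent terms in $[0,m/k]$. If $\bar\tau_K>\theta'b^2$, Chernoff's bound shows that it falls below $\frac12(\theta+\theta')b^2$ with conditional probability at most $\exp(-c''\sqrt k)$, for a constant $c''>0$. By a union bound and \eqref{eq:weights}, with probability tending to one, $\tau_K\le\theta b^2$ implies $\bar\tau_K\le\theta'b^2$ for all $K\in\KK_n$. The main assertion now follows from \eqref{eq:conc}.

The sequence $U_n=\sqrt k\int(\hat A-A)$ converges weakly. In case (i), $U_n+\sqrt k\,\tau_{\hat K}$ has the same limit, so $\E[\arctan(U_n+\sqrt k\,\tau_{\hat K})-\arctan U_n]\to0$. As $U_n$ is tight and $\Pr[\tau_{\hat K}\ge0]\to1$, this forces $\sqrt k\,\tau_{\hat K}\to0$ in probability. The main assertion then applies with arbitrarily small $\theta$. In case (ii), the main assertion gives $\Pr[\sqrt k\,\tau_{\hat K}\le\theta]\to0$ for every $\theta$, so $U_n+\sqrt k\,\tau_{\hat K}\to+\infty$.
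\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Let $K_\nu$ be the Beta kernel, for which $V_{K_\nu}\le1/(4\nu)$. Take $b=k^{-1/(4a+1)}$, so that the claimed rate equals both $b^{2a}$ and $(kb)^{-1/2}$. We may assume that the weights are positive.

\emph{Case $\nu\le b^{-2}$.} Put $\bar\nu=\max(\nu,1)$. Let $0<\epsilon\le1/2$, $w\le a/(2\bar\nu)$ and $p=\nu w\le a/2$. Then
\[
 \int_0^{\epsilon/\bar\nu}K_\nu(w,v)\dd v\ge\frac{(1-w)\Gamma(\nu+1)}{\Gamma(p+1)\Gamma(\nu+1-p)}\Big(\frac\epsilon{\bar\nu}\Big)^p\Big(1-\frac\epsilon{\bar\nu}\Big)^\nu\ge\frac{\epsilon^p}4\Big(\frac\nu{\bar\nu}\Big)^p\ge\frac{\epsilon^{a/2}}8 .
\]
Here we used $\Gamma(p+1)\le1$, Gautschi's inequality $\Gamma(\nu+1)/\Gamma(\nu+1-p)\ge\nu^p$, and $\nu^\nu\ge1/2$. Since $\bar\nu^{-a}\ge b^{2a}$ and $\sqrt k\,b^{2a}\to\infty$, with probability tending to one $\hat H(a/(2\bar\nu))\ge\frac12H(a/(2\bar\nu))$ for all these $\nu$. Thus, for positive constants $c_1,c_2$ not depending on $\epsilon$,
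\[
 \|\tilde h_\nu-h\|_1\ge(\tilde H_{K_\nu}-H)(\epsilon/\bar\nu)\ge(c_1\epsilon^{a/2}-c_2\epsilon^a)\,\bar\nu^{-a}.
\]
For a small fixed $\epsilon$, this is at least a positive multiple of $b^{2a}$.

\emph{Case $b^{-2}<\nu\le k^3$.} Take $\eta=1/8$. On $\Omega_n$ we have $\bar\tau_{K_\nu}\le b^2/2$ and $\int\Theta_2<5$. Choose $L$ so that sets of Lebesgue measure at most $5/L$ have $H$-mass at most $1/8$. If $\int e_{K_\nu}\le1$, apply Lemma~\ref{lem:local} with $M=1$, and integrate \eqref{eq:L3} with $\ell=2$ over $\{\Theta_2\le L\}$. By \eqref{eq:L2},
\[
 3/4-\varepsilon_n\le\sqrt{2L}\int S+1/8 .
\]
By \eqref{eq:L1} with $q=0$, the integral $\int e_{K_\nu}$ is therefore bounded away from zero, uniformly in $\nu$, for large $n$.

The trigamma function satisfies $1/x<\psi_1(x)<1/x+1/x^2$. The Fisher information of $K_\nu(w,\cdot)$ for $\log\nu$ is hence
\[
 (\nu w)^2\psi_1(\nu w)+(\nu-\nu w)^2\psi_1(\nu-\nu w)-\nu^2\psi_1(\nu)\le2 .
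\]
It follows that $\|K_\nu(w,\cdot)-K_{\nu'}(w,\cdot)\|_1\le\sqrt2\,|\log(\nu/\nu')|$. We conclude by applying \eqref{eq:conc} to a grid of mesh $1/k$ in $\log\nu$.

\emph{Case $\nu>k^3$.} By Chebyshev's inequality, $\tilde h_\nu$ gives mass at least $1-k^{-1/2}$ to the points within $k^{-5/4}$ of a pseudo-angle. On $\Omega_n$ this set has Lebesgue measure at most $4k^{-1/4}$. So the error tends to $2$, uniformly in $\nu$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:compare}]
We have $\int f^{3/4}\dd z=\int h^{3/4}\{w(1-w)\}^{-1/4}\dd w$. Any convex $q$ with $|q|\le1$ satisfies
\[
 \int q''w(1-w)\le\int q''\min(w,1-w)\le q(0+)+q(1-)-2q(1/2)\le4 .
\]
H\"older's inequality gives the upper bound, since $\frac{225}{512}\cdot4\cdot I(0)^4<1$. For the lower bound, take $q''$ proportional to $h^{3/4}\{w(1-w)\}^{-5/4}$ on $[\epsilon,1-\epsilon]$ and zero elsewhere. Normalize by $\int q''w(1-w)=1/2$, $q(1/2)=-1/2$ and $q'(1/2)=0$. Then $|q|\le1/2$, so $I(q)>0.63$. Since $\frac{225}{512}\cdot\frac12\cdot0.63^4>2^{-5}$, the bound follows as $\epsilon\to0$.
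\end{proof}

\section{Proofs of the Upper Bounds}
\label{app:upper}

In this appendix (B) and (S$_2$) hold, and $C$ denotes a constant that may change from line to line.

\begin{lemma}\label{lem:ranks}
Let $k^{-1/4}\le b\to0$. Let $L_b(z,v)$ be twice continuously differentiable on $\mathbb R^2$, vanish for $|z-v|>Cb$, and satisfy $|\partial_z^jL_b|\le Cb^{-1-j}$ for $j=0,1,2$. On an enlarged probability space there are independent $Z_1^\circ,\ldots,Z_k^\circ$ with density $f$ such that
\[
 \Big\|\sum_{i\in\II}\hat p_iL_b(\hat Z_i,\cdot)-\frac1k\sum_{i=1}^kL_b(Z_i^\circ,\cdot)\Big\|_1=o_p\{(kb)^{-1/2}\}.
\]
The same holds with $1/N$ in place of $\hat p_i$.
\end{lemma}

\begin{proof}
We have $\|\partial_z^jL_b(z,\cdot)\|_1\le Cb^{-j}$. Changing the weights to $1/k$, or adding or deleting $O_p(\sqrt k)$ points, therefore costs $O_p(k^{-1/2})$, which is negligible.

Put $d_i=\log(\hat x_i/x_i)$ and $d_i'=\log(\hat y_i/y_i)$. Given $(x_i,y_i)$, the variable $B=k\hat x_i/2-1$ is binomial with parameters $n-1$ and $u=x_i/t$, so $\E[1/(1+B)]\le1/(nu)$. From $\log^2\xi\le\xi+\xi^{-1}-2$ we get
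\begin{equation}\label{eq:d}
 \E[d_i^2\mid x_i,y_i]\le2/(kx_i),
\end{equation}
and similarly for $d_i'$.

\emph{Selection of exceedances.} We have $|\log(\hat s_i/s_i)|\le\max(|d_i|,|d_i'|)$ and $s_i\le\min(x_i,y_i)$. The conditional probability that exactly one of $s_i,\hat s_i$ is at most $1$ is thus bounded by $\min\{1,4/(ks_i\log^2s_i)\}$. The expected number of $i$ with $s_i\le u$ is at most $2ku$. Summation over dyadic intervals shows that the expected number of discrepancies with $s_i\notin[1/2,2]$ is $O(1)$. The expected number with $s_i\in[1/2,2]$ is at most
\[
 k\int_{1/2}^2\min\{1,4/(ks\log^2s)\}\dd s+kD(t)=O(\sqrt k).
\]
Choose $C_0$ with $\int_{|z|>C_0\log k}f=O(k^{-1/2})$, and let $\chi_i$ indicate the event $\{k^{-1/2}\le s_i\le1,\ |Z_i|\le C_0\log k\}$. By the above and (B), we may replace $\II$ by $\{i:\chi_i=1\}$. By \eqref{eq:d}, splitting at $x_i=1$ or $y_i=1$,
\begin{equation}\label{eq:dsum}
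 \E\sum_i\chi_i(d_i^2+d_i'^2)=O(\log k).
\end{equation}

\emph{Displacement of the angles.} Expand $L_b(\hat Z_i,\cdot)$ around $Z_i$, using $\hat Z_i-Z_i=d_i'-d_i$. By \eqref{eq:dsum}, the second-order remainders contribute $O_p\{\log k/(kb^2)\}$, which is negligible. By symmetry it suffices to treat $k^{-1}\sum_id_i\chi_i\partial_zL_b(Z_i,\cdot)$. Given $x_1,\ldots,x_n$, the $d_i$ are constants and the summands are independent. The conditionally centred sum is supported on an interval of length $O(\log k)$, and its expected squared $L_2$ norm is $O(k^{-2}b^{-3}\log k)$. Its $L_1$ norm is $O_p(k^{-1}b^{-3/2}\log k)$, again negligible.

Given $x_i=x$, the variable $y_i$ has density $\lambda_t(x,\cdot)$. Under $\lambda(x,\cdot)$, the variable $Z_i$ would have density $2w(z)f(z)$. Because $s=xw$, the event $\chi_i=1$ restricts $Z_i$ to an interval on which $w\le\min(1,1/x)$. Integration by parts over this interval gives
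\[
 \big\|\E[\chi_i\partial_zL_b(Z_i,\cdot)\mid x_i=x]\big\|_1\le C\min(1,1/x)+Cb^{-1}D_x,
\]
where $D_x=\int_{s\le1}|\lambda_t-\lambda|(x,y)\dd y$. As $D_x\le2$ and $\int D_x\dd x\le D(t)$, splitting at $x=D(t)$ shows that $\int x^{-1/2}D_x\dd x\le5\sqrt{D(t)}$. By \eqref{eq:d}, the conditional mean of the sum has expected $L_1$ norm at most
\[
 C\int_0^t(kx)^{-1/2}\{\min(1,1/x)+b^{-1}D_x\}\dd x\le Ck^{-1/2}\{1+b^{-1}\sqrt{D(t)}\}=O(k^{-1/2}).
\]

\emph{Coupling.} We are left with $k^{-1}\sum_i\chi_iL_b(Z_i,\cdot)$. The variables equal to $Z_i$ if $\chi_i=1$, and void otherwise, are independent. Their law is within total variation distance $O(\sqrt k/n)$ of the law that draws from $f$ with probability $k/n$ and is void otherwise. Maximal couplings therefore change $O_p(\sqrt k)$ points. Adding or deleting $O_p(\sqrt k)$ further points makes their number exactly $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
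Apply Lemma~\ref{lem:ranks} with $L_b(z,v)=b^{-1}\kappa_r\{(v-z)/b\}$. For the independent sample, (S$_r$) bounds the bias at $v$ by $Cb^re^{-c|v|}$ and the standard deviation by $C(kb)^{-1/2}e^{-c|v|/2}$. Hence $\|\check f-f\|_1=O_p(k^{-r/(2r+1)})$. The distribution function $F^\uparrow$ has a density $f^\uparrow\le\check f_+$, so
\[
 \|f^\uparrow-f\|_1=2\int(f^\uparrow-f)_+\le2\int(\check f-f)_+=\|\check f-f\|_1 .
\]
Let $F$ and $\dot F$ be $H$ and $\dot H$ on the logit scale. The primitive $\check F$ of $\check f$ is the convolution of $\dot F$ with $b^{-1}\kappa_r(\cdot/b)$. This convolution changes $F$ by $O(b^{r+1})=o(k^{-1/2})$ uniformly. It changes $\dot F-F$ by $o_p(k^{-1/2})$ uniformly, by \eqref{eq:ES} and the continuity of $\beta$. Since $\dot F$ is a distribution function,
\[
 \|F^\uparrow-\dot F\|_\infty\le\|\check F-\dot F\|_\infty=o_p(k^{-1/2}).
\]
Thus $\sqrt k(F^\uparrow\circ\logit-H)\dto\beta$, which gives $\sqrt k(H^*-H)\dto\gamma$. It also shows that $\Phi$ multiplies the density by a factor that is uniformly $1+O_p(k^{-1/2})$. The remaining claims follow.
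\end{proof}

\begin{lemma}\label{lem:limit}
Let $\kappa,\rho$ be admissible, let $R_\kappa=\int\kappa^2$, and let $\psi$ be as in \eqref{eq:psi}. Take either $(b,\iota)=(k^{-1/5},1)$ or $(b,\iota)=(k^{-1/4},0)$. Then, in probability,
\[
 \sqrt{kb}\,\|\tilde h_{K_b}-h\|_1\to\int_0^1\psi\big(\iota(\sigma^2h)''/2,\ \sqrt{R_\kappa h/\sigma}\,\big)<\infty .
\]
\end{lemma}

\begin{proof}
On the logit scale the kernel is $L_b(z,v)=b^{-1}\kappa\{U(z,v)/b\}\,\partial_vU(z,v)$, where
\[
 U(z,v)=\frac{e^{v-z}-1}{\rho(w)\{1+w(e^{v-z}-1)\}},\qquad w=w(z).
\]
The function $U$ increases in $v$ and vanishes at $v=z$. On $|v-z|\le1$, each of its partial derivatives is bounded and $\partial_vU$ is bounded away from zero. So Lemma~\ref{lem:ranks} applies, and we may work with $k$ independent points and equal weights.

On the logit scale, the mean of that estimator is $\int\kappa(u)f_{bu}\dd u$. Here $f_\epsilon$ is the density of the image of $f$ under
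\[
 z\mapsto\logit\{w+\epsilon\sigma(w)\}=z+\log\{1+\epsilon(1-w)\rho(w)\}-\log\{1-\epsilon w\rho(w)\}.
\]
For small $|\epsilon|$ this is a diffeomorphism, whose inverse differs from the identity by $O(\epsilon)$ and has bounded derivatives in $(z,\epsilon)$ of each positive order. By (S$_2$), $\partial_\epsilon^2f_\epsilon(z)$ is continuous and bounded by $Ce^{-c|z|}$. Since $\kappa$ is symmetric, $b^{-2}$ times the bias converges pointwise, with a bound of the same form. Testing against smooth functions identifies the limit, on the original scale, as $(\sigma^2h)''/2$.

Similarly, $kb$ times the variance is bounded by $Ce^{-c|z|}$ on the logit scale, and converges to $R_\kappa h/\sigma$ on the original scale. The central limit theorem at each point, uniform integrability and dominated convergence give the stated limit for the expected error. By the bounded differences inequality, the error differs from its expectation by $O_p(k^{-1/2})$.
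\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Part (i) is contained in Lemma~\ref{lem:limit}. Smoothing and rescaling the Epanechnikov density gives admissible $\kappa$ with $R_\kappa$ arbitrarily close to $R=3/(5\sqrt5)$.

We use the following fact. Let $\nu_1,\nu_2$ be finite measures on $(0,1)$. Suppose that $\nu_2$ has a density $Q$, and let $P$ be the density of the absolutely continuous part of $\nu_1$. Then
\begin{equation}\label{eq:approx}
 \inf_{\rho\ \rm admissible}\Big\{\int\rho^2\dd\nu_1+\int\rho^{-1/2}\dd\nu_2\Big\}=5\cdot4^{-4/5}\int P^{1/5}Q^{4/5}.
\end{equation}
Indeed, the integrand on the right, with its constant, is $\inf_{\rho>0}(P\rho^2+Q\rho^{-1/2})$. Take the pointwise minimizer over $[1/M,M]$, and set it equal to $1/M$ on a null set carrying the singular part of $\nu_1$. Approximate it $(\nu_1+\nu_2)$-almost everywhere by admissible functions with values in $[1/M,M]$. Then let $M\to\infty$.

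For (iii), apply \eqref{eq:approx} to $\int\sigma^2h+\int\sqrt{h/\sigma}$. With the weighted arithmetic--geometric mean inequality, this gives
\[
 \inf_\rho\Big(\int\sigma^2h\Big)\Big(\int\sqrt{h/\sigma}\Big)^4\le\Big(\int h^{3/5}\Big)^5 .
\]
The product on the left is unchanged when $\rho$ is multiplied by a constant, so we may take $\int\sigma^2h$ slightly below $\theta$. Then $\sqrt k\,\tau_{K_b}=\int\sigma^2\dd\hat H\to\int\sigma^2h<\theta$ in probability. The limit in Lemma~\ref{lem:limit} is $\sqrt{2R_\kappa/\pi}\int\sqrt{h/\sigma}$. It can be made smaller than $c$, because $(2R/\pi)^2=36/(125\pi^2)$.

For (ii), let $\Psi(\rho)$ be the limit in Lemma~\ref{lem:limit} with $\iota=1$ and with $R$ in place of $R_\kappa$. We first show that $\inf\Psi\le C_1(h)$. Put $u_0=w^2(1-w)^2h$. As $\rho$ varies, $u=\sigma^2h=\rho^2u_0$ ranges over a convex set. By \eqref{eq:psi},
\[
 \Psi(\rho)=\max_{|q|\le1}\mathcal L(u,q),\qquad\mathcal L(u,q)=\int\big\{qu''/2+I(q)R^{1/2}h^{3/4}u^{-1/4}\big\},
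\]
where $q$ runs over measurable functions, and $u''$ and $h^{3/4}u^{-1/4}$ are integrable. The set $\{|q|\le1\}$ is weakly compact in $L_2(0,1)$. On it, $\mathcal L$ is concave and norm continuous in $q$, hence weakly upper semicontinuous, and $\mathcal L$ is convex in $u$. Under these conditions the minimax theorem of \citet{Fan} provides a $q$ with $\inf_u\mathcal L(u,q)=\inf\Psi\ge0$.

Adding large multiples of a nonnegative test function $\chi$ to $\rho^2$ shows that $\int q(u_0\chi)''\ge0$. Since $u_0$ is positive and $C^2$, approximation in $C^2$ shows that the distributional second derivative of $q$ is nonnegative. So we may take $q$ convex. We have $|q'|\le2/\min(w,1-w)$, while $u/\{w(1-w)\}$ and $u'$ vanish at both endpoints by (S$_2$). Two integrations by parts give $\int qu''=\int u\dd q'$, and in particular the measure $u_0\dd q'$ is finite. Now \eqref{eq:approx} yields
\[
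 \inf\Psi=5\cdot4^{-4/5}\int(q''/2)^{1/5}\{I(q)R^{1/2}h^{3/4}\}^{4/5}=\int\Big\{\frac{225}{512}q''I(q)^4h^3\Big\}^{1/5}\le C_1(h).
\]

The functional $\Psi$ is continuous for the norm of $C^2[0,1]$. Fix a countable set of admissible $\rho$ that is dense among them in this norm, and a sequence of admissible $\kappa$ with $R_\kappa\to R$. Enumerate all resulting pairs. Let $\KK_n$ consist of those among the first $k$ for which \eqref{eq:kernel}, with $b=k^{-1/5}$, is a mean-preserving kernel. Every pair is included for all large $n$. Let $\hat K$ minimize $\|\tilde h_K-h^*\|_1$ over $\KK_n$, where $h^*$ is the estimator of Theorem~\ref{thm:reverse} with $r=3$. Then
\[
 \|\tilde h_{\hat K}-h\|_1\le\min_{K\in\KK_n}\|\tilde h_K-h\|_1+O_p(k^{-3/7}).
\]
By Lemma~\ref{lem:limit}, $k^{2/5}\|\tilde h_{\hat K}-h\|_1\le C_1(h)+o_p(1)$. Theorem~\ref{thm:lower} gives the reverse inequality.
\end{proof}

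\small
\begin{thebibliography}{00}\setlength{\itemsep}{0mm}

\bibitem[Abramson(1982)]{Ab} Abramson, I.~S. (1982). On bandwidth variation in kernel estimates---a square root law. \textit{Ann. Statist.} 10(4): 1217--1223.

\bibitem[Bertin and Klutchnikoff(2011)]{BK} Bertin, K., Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. \textit{J. Statist. Plann. Inference} 141(7): 2287--2297.

\bibitem[Bickel and Ritov(2003)]{BR} Bickel, P.~J., Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \textit{Ann. Statist.} 31(4): 1033--1053.

\bibitem[Castro-Camilo et~al.(2018)]{CCW} Castro-Camilo, D., de Carvalho, M., Wadsworth, J. (2018). Time-varying extreme value dependence with application to leading European stock markets. \textit{Ann. Appl. Statist.} 12(1): 283--309.

\bibitem[Chen et~al.(2011)]{CGS} Chen, L.~H.~Y., Goldstein, L., Shao, Q.-M. (2011). \textit{Normal Approximation by Stein's Method}. Berlin: Springer.

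\bibitem[Chen(1999)]{Ch} Chen, S.~X. (1999). Beta kernel estimators for density functions. \textit{Comput. Statist. Data Anal.} 31(2): 131--145.

\bibitem[de Carvalho et~al.(2013)]{COSW} de Carvalho, M., Oumow, B., Segers, J., Warcho\l, M. (2013). A Euclidean likelihood estimator for bivariate tail dependence. \textit{Comm. Statist. Theory Methods} 42(7): 1176--1192. arXiv:1204.3524.

\bibitem[Devroye and Gy\"orfi(1985)]{DG} Devroye, L., Gy\"orfi, L. (1985). \textit{Nonparametric Density Estimation: The $L_1$ View}. New York: Wiley.

\bibitem[Devroye and Penrod(1984)]{DP} Devroye, L., Penrod, C.~S. (1984). Distribution-free lower bounds in density estimation. \textit{Ann. Statist.} 12(4): 1250--1262.

\bibitem[Einmahl et~al.(2001)]{EHP} Einmahl, J.~H.~J., de Haan, L., Piterbarg, V.~I. (2001). Nonparametric estimation of the spectral measure of an extreme value distribution. \textit{Ann. Statist.} 29(5): 1401--1423.

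\bibitem[Einmahl and Segers(2009)]{ES} Einmahl, J.~H.~J., Segers, J. (2009). Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. \textit{Ann. Statist.} 37(5B): 2953--2989.

\bibitem[Epanechnikov(1969)]{Ep} Epanechnikov, V.~A. (1969). Non-parametric estimation of a multivariate probability density. \textit{Theory Probab. Appl.} 14(1): 153--158.

\bibitem[Fan(1953)]{Fan} Fan, K. (1953). Minimax theorems. \textit{Proc. Nat. Acad. Sci. USA} 39(1): 42--47.

\bibitem[Lhaut and Segers(2023)]{LS} Lhaut, S., Segers, J. (2023). An asymptotic expansion of the empirical angular measure for bivariate extremal dependence. arXiv:2305.16733.

\bibitem[McDiarmid(1989)]{Mc} McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics, 1989}, pp.~148--188. Cambridge: Cambridge University Press.

\bibitem[Strassen(1965)]{St} Strassen, V. (1965). The existence of probability measures with given marginals. \textit{Ann. Math. Statist.} 36(2): 423--439.

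\end{thebibliography}
\end{document}
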